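# Reverse maximum flow problem under the weighted Chebyshev distance in subquadratic bit complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reverse maximum flow problem under the weighted Chebyshev distance, arc capacities are raised within given bounds until the network carries a prescribed flow, and the largest weighted increase is minimized. Tayyebi, Mohammadi and Kazemi solved the problem in strongly polynomial time by the Newton method. However, the optimal value can be as long as the whole input even when all data are small integers, and the known methods have at least quadratic bit complexity bounds. For a network with $m$ arcs and integral data of total length $L$, we compute the exact optimal value deterministically in $L^{3/2+o(1)}$ bit operations. This value determines an optimal capacity vector by a closed formula. The algorithm solves $O(\min\{m,\sqrt L\}\log m)$ maximum flow problems with integer capacities $O(m^2)$, and it also has a strongly polynomial implementation. We further show that the Newton phase of the earlier algorithm, run exactly, takes $O(\sqrt L\log m)$ iterations, and that this is tight up to logarithmic factors.

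**Mathematics Subject Classification.** 90C35, 90C32, 68Q25.

**Keywords and phrases:** Maximum flow problem, reverse problem, Chebyshev distance, Newton method, contraction, bit complexity.

## 1. Introduction

A reverse optimization problem asks for the cheapest change of parameters that brings the optimal value of a given problem to a prescribed level (see [4] for a survey). In the reverse maximum flow problem, the parameters are the capacities $u_e$ of a network with $n$ nodes and $m$ arcs. Each capacity may be raised by at most $p_e$, and the maximum flow value must reach $v^0$. Under the weighted Chebyshev distance, a new capacity vector $\hat{\mathbf u}$ costs $\max_e w_e(\hat u_e-u_e)$.

Tayyebi, Mohammadi and Kazemi [15] studied this problem for integral data. They showed that it suffices to find the optimal value $z^*$, and they computed it by a binary search followed by the discrete Newton method. Their main result [15, Theorem 4.9] is that this algorithm is strongly polynomial. Radzik's analysis [12] bounds the number of Newton iterations by $O(m)$. With the maximum flow algorithms of [7, 10], this gives $O(m^2n)$ arithmetic operations. Related ratio cut problems are treated in [5, 8].

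A count of arithmetic operations hides a substantial cost in this problem. Take $m$ parallel arcs with $u_e=0$ and $p_e=1$, let their weights be the first $m$ primes, and let $v^0=1$. The data have total length $L=\Theta(m\log m)$. The optimal value is $z^*=(\sum_e 1/w_e)^{-1}$, and its numerator in lowest terms is the product of all the weights. Thus $z^*$ has $\Theta(L)$ bits, although every input number has $O(\log m)$ bits. Even $m$ arithmetic operations on numbers of this length take about $L^2$ bit operations.

The almost-linear maximum flow algorithms [1, 2] and the recent near-linear algorithm [16] do not remove this difficulty. They require integer capacities, and the common denominator of the numbers $1/w_e$ may have $\Theta(L)$ bits. For the same reason, the usual weakly polynomial bounds for bisection and for the Newton method allow about $L$ iterations. We know of no earlier exact method with a subquadratic bound on bit complexity. The closest work in this respect is that of Karczmarz, Nadara and Sokołowski [6], who address the same difficulty for shortest paths with rational lengths.

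### 1.1. Our contribution

We prove the following results for integral data of total length $L$.

- The exact value $z^*$, and a cut showing that no smaller value is feasible, can be computed deterministically in $L^{3/2+o(1)}$ bit operations (Theorem 4.6). For polynomially bounded data, this is $m^{3/2+o(1)}$. If one rounding step is implemented by exact arithmetic instead, the algorithm is strongly polynomial and uses $m^{2+o(1)}$ arithmetic operations.
- The Newton phase of the algorithm of [15], with an exact stopping test, takes $O(\sqrt L\log m)$ iterations (Theorem 5.1). For polynomially bounded data, this replaces $O(m)$ by $O(\sqrt m\log^{3/2}m)$. Some instances with such data require $\Omega(\sqrt L/\log L)$ iterations (Theorem 5.2).

The optimal capacity vector is represented by $z^*$ through formula (3.2) below. An implicit representation is necessary for a subquadratic bound: in the example above, the optimal vector is unique, and each of its $m$ entries has $\Theta(L)$ bits.

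Our algorithm uses two known tools. One is the Newton method with approximate cuts, due to Radzik [12]. The other is the contraction of arcs carrying a large flow, which goes back to Tardos [14] and Orlin [9, 10] and is combined with fast integer flow solvers in [3]. The new ingredient is a bound on the number of contraction steps in terms of the input length (Lemma 4.4). Numbers with short descriptions can cancel only over a limited range of scales, and only a few disjoint groups of numbers can have long descriptions.

Section 2 fixes notation and the model of computation. Section 3 states the problem and rewrites it in terms of closed sets. Section 4 presents and analyzes the algorithm. Section 5 studies the Newton phase of [15], and Section 6 concludes.

## 2. Preliminaries

Let $G(V,A)$ be a directed network with source $s$, sink $t$ and $m\ge2$ arcs. We assume that it has no loops or isolated nodes. We identify an $st$-cut with a set $X\subseteq V$ containing $s$ but not $t$. Its capacity is the total capacity of the arcs leaving $X$. The maximum flow value equals the minimum capacity of an $st$-cut. A set of nodes in a directed graph is *closed* if no arc leaves it.

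We denote by $L$ the total binary length of the numerical data, so $m\le L$. The notation $\tilde O$ hides factors polynomial in $\log L$. Time is measured on a random access machine with words of $O(\log L)$ bits. It therefore agrees with the number of bit operations up to such factors. Addition, multiplication and division with remainder of $k$-bit integers take $\tilde O(k)$ time [13].

**Theorem 2.1** ([1]). *In a network with $O(m)$ arcs and integer capacities bounded by a polynomial in $m$, an integral maximum flow and a minimum cut can be computed deterministically in $m^{1+o(1)}$ time.*

## 3. Problem statement

Given nonnegative integers $u_e,p_e,w_e$ for $e\in A$ and a positive integer $v^0$, the problem is

$$
\begin{aligned}
\min\ & \max_{e\in A} w_e(\hat u_e-u_e)\\
\text{s.t. } & G(V,A,\hat{\mathbf u})\text{ has an $st$-flow of value } v^0,\\
& u_e\le \hat u_e\le u_e+p_e\qquad\forall e\in A.
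\end{aligned}\tag{3.1}
$$

For $z\ge0$, the largest vector that satisfies the bounds and has cost at most $z$ is

$$
\hat u_e(z)=\begin{cases}u_e+\min\{p_e,\,z/w_e\}& w_e>0,\\ u_e+p_e& w_e=0.\end{cases}\tag{3.2}
$$

Hence $z^*$ is the least $z\ge0$ for which $\hat{\mathbf u}(z)$ admits a flow of value $v^0$, and $\hat{\mathbf u}(z^*)$ is optimal [15, Corollary 4.5].

We solve a slightly more general problem. An *affine instance* is a network $G'(V',A')$ with capacities $a_e+zb_e$, where $a_e,b_e\ge0$ are rational, together with a target $v^0>0$. Let $F(z)$ be its maximum flow value. The task is to find the least $z\ge0$ with $F(z)\ge v^0$, or to report that none exists.

Problem (3.1) gives an affine instance with $O(m)$ arcs and length $O(L)$. An arc with $w_e>0$ is replaced by two arcs in series, with capacities $u_e+p_e$ and $u_e+z/w_e$. An arc with $w_e=0$ receives capacity $u_e+p_e$.

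We next apply the standard transformation that moves capacities to nodes. Let $H$ be the graph on the node set $U=V'\cup A'$ with two arcs $(e,i)$ and $(e,j)$ for each $e=(i,j)\in A'$. It has $N=O(m)$ nodes and at most $2N$ arcs. Associate with each node a vector in $\mathbb Q^2$:

$$
\gamma_e=-(a_e,b_e)\quad(e\in A'),\qquad
\gamma_i=\sum_{e\text{ leaving }i}(a_e,b_e)-(v^0,0)\big([i=s]-[i=t]\big)\quad(i\in V').
$$

Here $[\cdot]$ is the indicator of a condition. For $S\subseteq U$, write

$$
\gamma(S)=\sum_{i\in S}\gamma_i=(\alpha(S),\beta(S)),\qquad D_z(S)=\alpha(S)+z\beta(S).
$$

We call $S$ *violated at $z$* if it is closed in $H$ and $D_z(S)<0$. Let $h(z)$ be the maximum of $-D_z(S)$ over all closed sets, including the empty set.

**Lemma 3.1.** *We have $\gamma(U)=0$, and $\beta(S)\ge0$ for every closed set $S$. For $z\ge0$, the following statements hold.*

1. *If $S$ is violated at $z$, then $S\cap V'$ is an $st$-cut of capacity at most $v^0+D_z(S)$.*
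2. *For every $st$-cut $X$, there is a closed set $S$, independent of $z$, such that the capacity of $X$ is $v^0+D_z(S)$.*

*Consequently, $h(z)=\max\{0,v^0-F(z)\}$.*

*Proof.* Each input vector occurs once with each sign, so $\gamma(U)=0$. Let $S$ be closed and put $X=S\cap V'$. If a node $e\in A'$ belongs to $S$, then both ends of $e$ belong to $X$. Therefore

$$
\gamma(S)=\sum_{e=(i,j):\ i\in X,\ e\notin S}(a_e,b_e)-(v^0,0)\big([s\in X]-[t\in X]\big).
$$

The sum has nonnegative terms and includes every arc leaving $X$. This proves $\beta(S)\ge0$ and statement 1. For statement 2, let $S$ consist of $X$ and all arcs with both ends in $X$. The sum then includes exactly the arcs leaving $X$. □

Let $\ell_i$ be one plus the total binary length of the input numbers occurring in $\gamma_i$. Define the *length* of a set $C\subseteq U$ by $\ell(C)=\sum_{i\in C}\ell_i$. Each input number occurs at two nodes, so $\ell(U)=O(L)$. If $q_C$ is the product of all the denominators occurring in $C$, then

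$$
q_C\gamma(C)\in\mathbb Z^2,\qquad q_C\le2^{\ell(C)},\qquad |\alpha(C)|,\,|\beta(C)|\le2^{\ell(C)}.\tag{3.3}
$$

## 4. Reverse problem under the weighted Chebyshev distance

In this section, we solve affine instances, and hence problem (3.1). The algorithm keeps a lower bound $z$ on the optimal value and a partition $\mathcal P$ of $U$. Each iteration either increases $z$ or merges some parts.

A *$\mathcal P$-set* is a union of parts of $\mathcal P$. We call $\mathcal P$ *valid at $z$* if every set violated at $z$ is a $\mathcal P$-set. Closed sets have $\beta(S)\ge0$, so a valid partition remains valid when $z$ increases. Put

$$
\Delta(\mathcal P,z)=\sum_{C\in\mathcal P}|D_z(C)|.
$$

For a valid partition, we have $h(z)\le\Delta(\mathcal P,z)$.

Let $K=600N^2$. When $\Delta=\Delta(\mathcal P,z)>0$, a *rounding* consists of a number $\theta>0$ and integers $d_C$ such that

$$
K\le\Delta/\theta\le4K,\qquad |d_C-D_z(C)/\theta|\le1\quad\forall C\in\mathcal P.\tag{4.1}
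$$

**Lemma 4.1.** *Suppose that $\mathcal P$ is valid at $z$ and $\Delta=\Delta(\mathcal P,z)>0$. Given a rounding, one maximum flow computation with $O(N)$ arcs and integer capacities $O(N^2)$, and $\tilde O(N)$ further time, produce one of the following:*

*(a) a closed $\mathcal P$-set $S$ with*

$$
-D_z(S)\ge\max\Big\{\frac45h(z),\ \frac{\Delta}{300N}\Big\};\tag{4.2}
$$

*(b) a coarser partition $\mathcal P'$ that is valid at $z$ and satisfies $\Delta(\mathcal P',z)\le\Delta/10$.*

*Proof.* For a $\mathcal P$-set $T$, let $d(T)$ be the sum of $d_C$ over its parts. Then $|d(T)-D_z(T)/\theta|\le N$.

We use Picard's network [11] on the parts of $\mathcal P$. A new source is joined to each part with $d_C<0$ by an arc of capacity $-d_C$. Each part with $d_C>0$ is joined to a new sink by an arc of capacity $d_C$. Every arc of $H$ between different parts receives capacity $1+\sum_C|d_C|=O(N^2)$.

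A minimum cut in this network corresponds to a closed $\mathcal P$-set. The cut corresponding to a closed $\mathcal P$-set $T$ has capacity $d(T)$ plus the total capacity of the source arcs. We thus obtain a maximum flow $f$ and a closed $\mathcal P$-set $S$ minimizing $d(S)$. Put $k=-d(S)\ge0$.

Let $y^-(T)$ and $y^+(T)$ be the unused capacities of the source arcs and of the sink arcs at $T$. Then

$$
y^-(U)=k,\qquad y^+(U)=k+d(U)\le k+N.
$$

Let $f^{\rm in}(T)$ and $f^{\rm out}(T)$ be the flow on the arcs of $H$ entering and leaving $T$. Flow conservation gives

$$
d(T)=f^{\rm in}(T)-f^{\rm out}(T)+y^+(T)-y^-(T).\tag{4.3}
$$

*Case I ($k\ge9N$).* We have $-D_z(S)\ge(k-N)\theta\ge8N\theta\ge\Delta/(300N)$. Validity gives $h(z)\le(k+N)\theta$. Since $(k-N)/(k+N)\ge4/5$, outcome (a) holds.

*Case II ($k<9N$).* Obtain $\mathcal P'$ by contracting every arc of $H$ with flow at least $10N$. A set $T$ violated at $z$ is a closed $\mathcal P$-set with $d(T)<N$. By (4.3), $f^{\rm in}(T)<N+k<10N$. Hence no contracted arc enters $T$, and none leaves $T$ because $T$ is closed. Thus $\mathcal P'$ is valid.

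At most $2N$ arcs join different parts of $\mathcal P'$, and each carries less than $10N$. Applying (4.3) to the parts of $\mathcal P'$, we get

$$
\Delta(\mathcal P',z)/\theta\le N+2\cdot2N\cdot10N+(2k+N)\le60N^2=K/10.
$$

This gives outcome (b). □

**Algorithm 4.2.** Algorithm for an affine instance.

> **Input:** An affine instance.
> **Output:** Its optimal value, or a report of infeasibility.
>
> Construct $H$. Set $z=0$, and let $\mathcal P$ be the partition into single nodes.
> **while** $\Delta(\mathcal P,z)>0$ **do**
> &emsp;Compute a rounding and apply Lemma 4.1.
> &emsp;**if** the outcome is a partition $\mathcal P'$ **then**
> &emsp;&emsp;Set $\mathcal P=\mathcal P'$ (*contraction step*).
> &emsp;**else if** the outcome is a set $S$ with $\beta(S)>0$ **then**
> &emsp;&emsp;Set $z=-\alpha(S)/\beta(S)$ (*Newton step*).
> &emsp;**else**
> &emsp;&emsp;Stop and report infeasibility.
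> &emsp;**end if**
> **end while**
> Return $z$.

We bound the two kinds of steps separately. Inequality (4.4) in the next proof is the approximate form of the standard inequality for the Newton method [8, 12].

**Lemma 4.3.** *For a fixed partition, any sequence of consecutive Newton steps using closed $\mathcal P$-sets that satisfy (4.2) has length $O(\log N)$.*

*Proof.* Suppose that the steps start at $z_1,\dots,z_r$ and use the sets $S_1,\dots,S_r$, where $r\ge3$. Put $\eta_i=-D_{z_i}(S_i)>0$ and $g_i=\beta(S_i)>0$. Then $z_{i+1}-z_i=\eta_i/g_i$. For $i<r$,

$$
\eta_{i+1}+g_{i+1}\frac{\eta_i}{g_i}=-D_{z_i}(S_{i+1})\le h(z_i)\le\frac54\eta_i.
$$

Dividing by $\eta_i$ and using the inequality of arithmetic and geometric means, we obtain

$$
\frac{\eta_{i+1}}{\eta_i}+\frac{g_{i+1}}{g_i}\le\frac54,\qquad \eta_{i+1}g_{i+1}\le\frac{25}{64}\,\eta_ig_i.\tag{4.4}
$$

We compare these products with the quantity

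$$
\Gamma=\sum_{C\in\mathcal P}\sum_{C'\in\mathcal P}\big|\det(\gamma(C),\gamma(C'))\big|,
$$

which depends only on the partition. Since $D_{z_{i+1}}(S_i)=0$, we have $\det(\gamma(S_i),\gamma(S_{i+1}))=g_i\eta_{i+1}$. Bilinearity gives $g_i\eta_{i+1}\le\Gamma$. In particular, $\Gamma>0$.

For the opposite direction, use the identity

$$
(z_{i+1}-z_i)\det(\gamma(C),\gamma(C'))=D_{z_i}(C)D_{z_{i+1}}(C')-D_{z_{i+1}}(C)D_{z_i}(C').
$$

Summing absolute values and applying (4.2), we get

$$
\frac{\eta_i}{g_i}\,\Gamma\le2\Delta(\mathcal P,z_i)\Delta(\mathcal P,z_{i+1})\le2(300N)^2\eta_i\eta_{i+1}.
$$

Thus $g_i\eta_{i+1}\ge\Gamma/(2(300N)^2)$. The first inequality in (4.4) now gives

$$
\eta_2g_2\le\tfrac54g_1\eta_2\le\tfrac54\Gamma,\qquad
\eta_{r-1}g_{r-1}\ge\tfrac45g_{r-1}\eta_r=\Omega(\Gamma/N^2).
$$

The second inequality in (4.4) then implies $r=O(\log N)$. □

The next lemma is the main point of the analysis. The value of $z$ changes between contraction steps, so $\Delta$ need not decrease over the whole run. We measure progress by a polygon that does not depend on $z$.

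**Lemma 4.4.** *Let $\mathcal P_0,\dots,\mathcal P_r$ be successively coarser partitions of $U$. Suppose that for each $j<r$ there is a number $z_j$ with*

$$
\Delta(\mathcal P_j,z_j)>0,\qquad \Delta(\mathcal P_{j+1},z_j)\le\Delta(\mathcal P_j,z_j)/10.
$$

*Then $r=O(\min\{m,\sqrt L\})$.*

*Proof.* Every step reduces the number of parts, so $r<N=O(m)$. Put $\tau=\lceil\sqrt L\rceil$. Call a part $C$ *long* if $\ell(C)>\tau$, and *short* otherwise.

*Steps that merge two long parts.* The parts of all the partitions form a laminar family. Its inclusionwise minimal long members are disjoint, so there are at most $\ell(U)/\tau$ of them. Mark one node in each. Every long part contains a marked node. Hence a step that merges two long parts reduces the number of parts containing a marked node, and no step increases this number. There are therefore at most $\ell(U)/\tau=O(\sqrt L)$ such steps.

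*The remaining steps.* Define the convex polygon

$$
Z_j=\Big\{\sum_{C\in\mathcal P_j\text{ short}}\lambda_C\gamma(C):\ -1\le\lambda_C\le1\Big\}\subseteq\mathbb R^2.
$$

Every short part of $\mathcal P_{j+1}$ is a union of short parts of $\mathcal P_j$. Hence $Z_{j+1}\subseteq Z_j$ for all $j$.

Consider a step $j$ that does not merge two long parts. Write $D=D_{z_j}$, $\Delta=\Delta(\mathcal P_j,z_j)$ and $\Delta'=\Delta(\mathcal P_{j+1},z_j)$. Let $\sigma$ and $\sigma'$ be the sums of $|D(C)|$ over the short parts of $\mathcal P_j$ and of $\mathcal P_{j+1}$, respectively.

The long parts of $\mathcal P_j$ lie in distinct parts of $\mathcal P_{j+1}$, and they are merged only with short parts. By the triangle inequality, their contribution to $\Delta$ is at most $\Delta'+\sigma$. Thus $\Delta\le\Delta'+2\sigma$, which gives

$$
\sigma\ge\tfrac9{20}\Delta>0,\qquad \sigma'\le\Delta'\le\tfrac1{10}\Delta\le\tfrac14\sigma.
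$$

The linear function $\varphi(\alpha,\beta)=\alpha+z_j\beta$ has range $[-\sigma,\sigma]$ on $Z_j$ and range $[-\sigma',\sigma']$ on $Z_{j+1}$. In particular, $Z_j$ is not a point. If $Z_j$ is a segment, the step divides its length by at least four.

Suppose that $Z_j$ has dimension two. Use the coordinates $(\varphi,\beta)$, which preserve area, and let $\chi$ be the greatest length of a section of $Z_j$ on which $\varphi$ is constant. The polygon $Z_j$ contains this section and points with $\varphi=\pm\sigma$, so its area is at least $\sigma\chi$. The area of $Z_{j+1}$ is at most $2\sigma'\chi\le\sigma\chi/2$. The step therefore at least halves the area.

It remains to bound the ranges of these areas and lengths. By (3.3), every $Z_j$ lies in the square $[-N2^\tau,N2^\tau]^2$. If $Z_j$ has dimension two, then two of its generating vectors are independent. Their determinant is at least $2^{-2\tau}$ in absolute value, so the area of $Z_j$ is at least $2^{-2\tau}$. If $Z_j$ has dimension one, its length is at least $2^{-\tau}$. Hence each of the two dimensions accounts for $O(\tau+\log N)=O(\sqrt L)$ of the remaining steps. □

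We still have to compute the roundings. The current value $z$ may have $\Theta(L)$ bits, so we cannot afford to evaluate every $D_z(C)$ exactly. We use the fact that, among fractions of a given length, at most one is very close to $z$.

**Lemma 4.5.** *Let $z\ge0$ be a fraction with $O(L)$ bits. In $\tilde O(L)$ time, one can decide whether $\Delta(\mathcal P,z)=0$ and, if it is not, compute a rounding.*

*Proof.* Put $\varepsilon=1/(8K)$. We first approximate every $D_z(C)$ with relative error at most $\varepsilon$ by a floating point number with $O(\log L)$ bits in its mantissa and exponent.

Compute $q_C$ and $q_C\gamma(C)$ exactly by adding the input fractions along a balanced binary tree. This takes $\tilde O(\ell(C))$ time. If $\beta(C)=0$, then $D_z(C)=\alpha(C)$ is known. Otherwise,

$$
D_z(C)=\beta(C)(z-r_C),\qquad r_C=-\alpha(C)/\beta(C).
$$

It suffices to approximate $z-r_C$ with relative error $\varepsilon/4$. Both factors can then be rounded to $O(\log N)$ significant bits and multiplied.

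Group the parts by the power of two $k$ with $k/2<\ell(C)\le k$. There are $O(\log L)$ groups, so we may spend $\tilde O(L)$ time on each. By (3.3), the fractions $r_C$ in group $k$ have numerators and denominators of absolute value at most $2^{2k}$. Thus $|r_C|\le2^{2k}$, and distinct values differ by at least $2^{-4k}$.

If $z\ge2^{2k+3}/\varepsilon$, then $z$ itself is a sufficient approximation of every $z-r_C$ in the group, and we round it once. Otherwise, compute once a dyadic number $\tilde z$ with $O(k+\log N)$ bits such that $|z-\tilde z|\le\varepsilon2^{-4k-5}$. For each part in the group, compute $\tilde z-r_C$ in $\tilde O(k)$ time. There are two cases.

- If $|\tilde z-r_C|\ge2^{-4k-2}$, then $\tilde z-r_C$ approximates $z-r_C$ with relative error at most $\varepsilon/4$.
- All remaining parts of the group have the same value $r_C$, since any two of their values differ by less than $2^{-4k}$. We compute this one difference $z-r_C$ exactly, in $\tilde O(L)$ time, and round it once.

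The total time is $\tilde O(L)$. An approximation $\tilde D_C$ is zero exactly when $D_z(C)=0$, so we can test whether $\Delta=0$.

If $\Delta>0$, floating point summation gives an estimate $\tilde\Delta$ within a factor $1.1$ of $\Delta$. Choose a power of two $\theta$ with $1.5K\le\tilde\Delta/\theta<3K$, and let $d_C$ be an integer nearest to $\tilde D_C/\theta$. Then $K\le\Delta/\theta\le4K$ and $|d_C-D_z(C)/\theta|\le\frac12+4K\varepsilon=1$. □

**Theorem 4.6.** *For an instance of problem (3.1) with integral data of total length $L$, Algorithm 4.2 either correctly reports infeasibility or returns the exact optimal value $z^*$. In the latter case, $\hat{\mathbf u}(z^*)$ is optimal. If $z^*>0$, the algorithm also provides an $st$-cut whose capacity under $\hat{\mathbf u}(z)$ is less than $v^0$ for every $0\le z<z^*$.*

*The algorithm solves $O(\min\{m,\sqrt L\}\log m)$ maximum flow problems with $O(m)$ arcs and integer capacities $O(m^2)$. It has*

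1. *a deterministic implementation using $L^{3/2+o(1)}$ bit operations;*
2. *a strongly polynomial implementation using $m^{2+o(1)}$ arithmetic operations.*

*The same conclusions hold for affine instances with rational data.*

*Proof.* The initial partition is valid, and both kinds of steps preserve validity. After a Newton step using $S$, the set $S$ is violated at every nonnegative value smaller than the new $z$. By Lemma 3.1, all these values are infeasible. If a violated set has $\beta(S)=0$, it is violated at every value, and the instance is infeasible. If the loop ends with $\Delta=0$, validity gives $h(z)=0$, so $z=z^*$.

If $z^*>0$, let $S$ be the set used in the last Newton step. By Lemma 3.1, $S\cap V'$ is the required cut of the affine instance. For problem (3.1), take $S\cap V$. Each arc $e$ leaving this set has a replacement arc that leaves $S\cap V'$ and has capacity at least $\hat u_e(z)$, so $S\cap V$ has the required property.

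By Lemma 4.4, there are $O(\min\{m,\sqrt L\})$ contraction steps. By Lemma 4.3, each maximal sequence of consecutive Newton steps has length $O(\log m)$. This bounds the number of maximum flow computations.

Every nonzero iterate has the form $-\alpha(S)/\beta(S)$. We compute it directly from the input by balanced summation, so it has $O(L)$ bits and takes $\tilde O(L)$ time. By Lemma 4.5 and Theorem 2.1, an iteration takes $\tilde O(L)+m^{1+o(1)}$ time. Since $m\le L$, statement 1 follows.

For statement 2, evaluate all $D_z(C)$ exactly and take $\theta=\Delta/K$. Find $d_C=\lfloor D_z(C)/\theta\rfloor$ by binary search in $[-K,K]$. An iteration then uses $m^{1+o(1)}$ arithmetic operations, and there are $O(m\log m)$ iterations. All numbers have polynomial length, because each iterate is recomputed from the input. □

The factor $L^{o(1)}$ comes only from Theorem 2.1, apart from logarithmic factors. With the randomized solver of [16, Corollary 5.1], the expected time is $\tilde O(L^{3/2})$.

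Theorem 4.6 also applies to the ordinary minimum cut problem when the capacities have different denominators.

**Corollary 4.7.** *In a network with nonnegative rational capacities of total length $L$, a minimum $st$-cut and the exact maximum flow value can be computed deterministically in $L^{3/2+o(1)}$ bit operations.*

*Proof.* A zero maximum flow value, and a cut of capacity zero, are detected by a graph search. Otherwise, take $a_e=0$, let $b_e$ be the given capacity, and put $v^0=1$. The maximum flow value is $1/z^*$. The returned cut has original capacity less than $1/z$ for every $0<z<z^*$, so it is a minimum cut. □

## 5. Number of iterations of the Newton method

In this section, we return to Algorithm 4.7 of [15]. Its first phase locates $z^*$ between two consecutive values of the set $\{0\}\cup\{w_ep_e:e\in A\}$. On this interval, the capacities (3.2) form an affine instance of length $O(L)$.

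The second phase starts at the left end of the interval. While the minimum cut capacity is less than $v^0$, it takes a minimum cut and increases $z$ until that cut has capacity $v^0$. We consider this phase with exact arithmetic and an exact stopping test. It performs no contractions, but we may introduce them in the analysis.

**Theorem 5.1.** *For integral data of total length $L$, the second phase of the algorithm of [15] takes $O(\sqrt L\log m)$ iterations, whichever minimum cuts it chooses.*

*Proof.* Construct $H$ for the affine instance, and start with the partition into single nodes. Before each update of $z$, apply Lemma 4.1 repeatedly, replacing the partition after each outcome (b), until outcome (a) occurs. This is possible because $\Delta(\mathcal P,z)\ge h(z)>0$ for every valid partition, and each outcome (b) reduces the number of parts.

At that point, $h(z)\ge\Delta(\mathcal P,z)/(300N)$. By Lemma 3.1, the minimum cut chosen by the algorithm corresponds to a closed set $S$ with $-D_z(S)=h(z)$. This set is violated, so it is a $\mathcal P$-set, and it satisfies (4.2). The update of $z$ is exactly the Newton step using $S$. Lemmas 4.3 and 4.4 now give the bound. □

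The square root cannot be removed, even when all input numbers are small.

**Theorem 5.2.** *For every $k\ge2$, there is an instance of problem (3.1) with $L=O(k^2\log^2k)$ and data bounded by a polynomial in $m$, on which the second phase of the algorithm of [15] updates $z$ exactly $k$ times. Hence it can require $\Omega(\sqrt L/\log L)$ iterations.*

*Proof.* Let $\pi_1<\dots<\pi_k$ be the first $k$ primes greater than $2k$, so that $\pi_k=O(k\log k)$. Let $J$ be the power of two with $\pi_k\le J<2\pi_k$. For $i=1,\dots,k$, put

$$
n_i=k+1-i,\qquad g_i=n_i+\frac1{J\pi_1\cdots\pi_i}=n_i(1+\varepsilon_i),
$$

where the last equality defines $\varepsilon_i>0$. For $i<k$, we have $\varepsilon_i/\varepsilon_{i+1}=\pi_{i+1}n_{i+1}/n_i>k$.

We first write $g_i$ as a short sum of unit fractions. By the Chinese remainder theorem, there are integers $0<c_j<\pi_j$ and $0\le y<i$ such that

$$
\frac1{\pi_1\cdots\pi_i}=\sum_{j\le i}\frac{c_j}{\pi_j}-y.
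$$

Therefore

$$
g_i=(n_i-1)+\frac{J-y}{J}+\sum_{j\le i}\frac{c_j}{J\pi_j}.
$$

Write $n_i-1$ as a sum of ones, and expand $J-y$ and each $c_j$ in binary. This expresses $g_i$ as a sum of at least $i$ and at most $O(k\log k)$ unit fractions, with denominators at most $J\pi_k$.

The network consists of $k$ bundles in series, and $v^0=k$. Bundle $i$ has one path of two arcs for each unit fraction $1/w$ in the expansion of $g_i$. The first arc of this path has weight $w$ and $p_e=1$. One first arc in the bundle has $u_e=i-1$, and the others have $u_e=0$. Every second arc has $u_e=k$, $p_e=0$ and $w_e=1$. Thus $k^2\le m=O(k^2\log k)$, all data are $O(k^2\log^2k)$, and $L=O(k^2\log^2k)$.

For $0\le z\le1$, the first arcs of bundle $i$ have total capacity $i-1+g_iz$. This falls short of $v^0$ by

$$
\psi_i(z)=n_i\big(1-(1+\varepsilon_i)z\big).
$$

A cut of capacity less than $v^0$ contains no second arc, so it contains all first arcs of some bundle. Hence $z^*=1/(1+\varepsilon_k)<1$. All positive values $w_ep_e$ are at least one, so the second phase starts at $z=0$.

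At $z=0$, the unique minimum cut consists of the first arcs of bundle 1. The next iterate is therefore $1/(1+\varepsilon_1)$.

Suppose that the current iterate is $z=1/(1+\varepsilon_i)$ with $i<k$. All capacities are positive, so a minimum cut consists of the first arcs of a bundle maximizing

$$
\psi_j(z)=z\,n_j(\varepsilon_i-\varepsilon_j).
$$

This value is nonpositive for $j\le i$. For $j>i+1$, the inequality $\varepsilon_i>k\varepsilon_{i+1}$ gives

$$
n_{i+1}(\varepsilon_i-\varepsilon_{i+1})>(n_{i+1}-1)\varepsilon_i>n_j(\varepsilon_i-\varepsilon_j).
$$

Thus bundle $i+1$ is chosen, and the next iterate is $1/(1+\varepsilon_{i+1})$. The method visits all $k$ bundles. □

## 6. Conclusion

We showed that the exact optimal value of the reverse maximum flow problem under the weighted Chebyshev distance, for integral data of total length $L$, can be computed in $L^{3/2+o(1)}$ bit operations. The algorithm calls a maximum flow routine only on small integer capacities. The same analysis shows that the worst-case number of Newton iterations in the earlier algorithm is $\sqrt L$ up to logarithmic factors.

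We do not know whether $L^{1+o(1)}$ bit operations suffice. By Theorem 5.2, such a bound cannot be reached by following the exact Newton iterates and reading the whole network at each of them.
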